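# How Large Must the Student Be? Size Tradeoffs in Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Viano et al. (2026) showed that an interactive learner can match an expert's return whenever a class $\mathcal Q$ contains the expert's value function. The intended application is distillation into small students, and a student as small as one member of $\mathcal Q$ does exist: the greedy policy of the expert's value function. Their algorithms, however, return policies built from many members of $\mathcal Q$. We ask how small a *learned* student can be.

We determine the worst-case answer up to absolute constants. For horizon $H$, $A$ actions, expected suboptimality $\varepsilon$, an expert within $\Delta$ of optimal, and a sufficiently large class, it is
$$
\Theta\Big(\frac{\Delta+\varepsilon}{\varepsilon^2}\,H\log A\cdot\log|\mathcal Q|\Big)\quad\text{bits}.
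$$
The lower bound holds for every student architecture, even with unlimited interaction. The upper bound is attained by acting greedily on the average of a single ensemble, and it improves on the size bound for `OVI` by a factor of at least $H^2$. For arbitrary experts and for statewise optimal experts, a student with memory reaches the optimal size after $O(H^2\log|\mathcal Q|/\varepsilon^2)$ expert queries.

## 1 Introduction

Distillation uses imitation learning (IL) to replace a large teacher by a small student. Guarantees for behavior cloning usually assume that the student can represent the teacher's policy (Foster et al., 2024), which rules out any real compression. Value-based IL offers an alternative (Moulin et al., 2025; Joshi et al., 2026). In particular, Viano et al. (2026) prove that, with on-policy expert queries, it suffices to know a class $\mathcal Q$ containing the expert's value function $Q^{\pi_E}$. They conclude that interaction lowers the representational burden on the learner.

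Their theorems measure this burden by the number of expert queries. Distillation also cares about the size of the policy that is deployed. Their algorithm `OVI` selects on the order of $H^2\log A/\varepsilon^2$ value functions at each of $H$ stages, and its output uses all of them. Their variant $Q$-`OVI` outputs policies defined by weights on the entire class. This might look like an artifact of the analysis, because the greedy policy of the single function $Q^{\pi_E}$ is already as good as the expert. But a learner that never sees a reward may be unable to tell which function that is. Our main finding is the following.

> *To imitate without rewards, the student must in general be larger than the value model by a factor proportional to the horizon. One ensemble of that size is enough.*

Write
$$
K_\star=\frac{\Delta+\varepsilon}{\varepsilon^2}\,H\log A,
$$
where $\Delta$ bounds the expert's suboptimality. We make three contributions.

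**An ensemble of $O(K_\star)$ value functions suffices (Section 3).** We learn a deterministic Markov student that acts greedily on the average of $O(K_\star)$ members of $\mathcal Q$, using the same members at every stage. The proof does not control errors stage by stage. It uses the fact that a trajectory reveals at most $H\log A$ nats about the ensemble.

**No architecture does better (Section 4).** Every student class needs $\Omega(K_\star\log|\mathcal Q|)$ bits in the worst case, even if the learner is handed the dynamics and the expert policy. For optimal experts, this gives a threshold. Value realizability guarantees no more than constant-factor compression until the teacher is $H\log A/\varepsilon$ times larger than the value model.

**The optimal size is compatible with few queries (Section 5).** The learner of Section 3 needs a number of episodes nearly linear in $|\mathcal Q|$. By capping each member's influence within an episode, we make the dependence logarithmic. The size remains optimal for arbitrary experts and for statewise optimal experts.

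## 2 Problem Setting: The Size of a Student

### 2.1 Value-Based Imitation Learning

We use the episodic setting of Viano et al. (2026), normalized so that $Q_{\max}=1$. The MDP has a finite state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, and horizon $H$. Rewards $r_h(x,a)$ are nonnegative and sum to at most $1$ along every feasible trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$.

The expert $\pi_E$ is Markov. A student may be randomized and history-dependent. We write $J^\pi$ for the expected return, $J^\star$ for the optimal return, and
$$
\operatorname{gap}(\pi)=J^{\pi_E}-J^\pi .
$$
We also write $\operatorname{gap}(P)$ when $P$ is the trajectory law of a policy. The expert is *$\Delta$-optimal* if $J^\star-J^{\pi_E}\le\Delta$, so $\Delta=1$ is no restriction. It is *statewise optimal* if it plays optimal actions at every reachable state and stage.

**Assumption 2.1 ($Q^{\pi_E}$-realizability).** The learner knows a class $\mathcal Q$ of at most $N$ sequences $Q=(Q_h:\mathcal X\times\mathcal A\to[0,1])_{h\le H}$, where $N\ge 2$, and $Q^{\pi_E}\in\mathcal Q$.

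The learner rolls out policies of its choice and may query expert actions at visited states. It never observes rewards. We write $Q_h(x,\pi_E)$ for the average of $Q_h(x,\cdot)$ under the expert's stage-$h$ action distribution. Logarithms are natural.

### 2.2 Student Size

**Definition 2.1 (Student size).** A learner has *size* $\log|\Pi|$ if its output always lies in a finite policy class $\Pi$. This class may depend arbitrarily on $\mathcal Q,\varepsilon,\Delta$, but it is fixed before any interaction.

Thus $\Pi$ is the student's architecture, and the size counts its trainable bits up to a factor $\log 2$. One value model has size at most $\log N$. An ensemble of $K$ members has size at most $K\log N$.

Our criterion is $\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$, as in the lower bounds of Viano et al. (2026). High-probability guarantees are discussed in Section 4.

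**Comparison with related settings.** If $\pi_E$ lies in a known class $\Pi_E$, behavior cloning has size $\log|\Pi_E|$. If rewards are observed, size $\log N$ suffices, since the learner can evaluate the greedy policy of each member. In both cases, the model that realizes the assumption is also large enough to serve as the student. Appendix A discusses further related work.

## 3 One Ensemble Suffices for $Q^{\pi_E}$-Realizable Imitation

**Algorithm design.** Like $Q$-`OVI`, Algorithm 1 maintains a distribution $w$ over $\mathcal Q$. The student keeps only a sample from $w$. The algorithm has two components. A *vote* maps an ensemble $S\in\mathcal Q^K$ to a policy $\pi_S$. A *probe* uses one episode and one expert query to produce a score $G(Q)$ for every $Q\in\mathcal Q$.

> **Algorithm 1: Sampled-ensemble imitation**
>
> **Input:** ensemble size $K$, rounds $T$, step size $\eta$, a vote and a probe.
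>
> 1. Let $w_1$ be uniform on $\mathcal Q$.
> 2. For $t=1,\dots,T$, run the probe at $w_t$ to obtain $G_t$, and set
> $$w_{t+1}(Q)\propto w_t(Q)\big(1+\eta G_t(Q)+\tfrac12\eta^2G_t(Q)^2\big).$$
> 3. Draw $t$ uniformly from $[T]$, draw $S\sim w_t^{\otimes K}$, and output $\pi_S$.

In this section we use the *greedy vote*, with ties broken by a fixed order on the actions:
$$
\pi_{S,h}(x)=\arg\max_a\sum_{Q\in S}Q_h(x,a). \tag{1}
$$

**Theorem 3.1 (Upper bound on student size).** *Let Assumption 2.1 hold, let the expert be $\Delta$-optimal, and let $\varepsilon\in(0,1)$. Run Algorithm 1 with the greedy vote, $K=\lceil32K_\star\rceil$, and the probe and step size of Appendix C. After $O\big(N\log N\,(H^2+\varepsilon^{-2})\varepsilon^{-2}\big)$ episodes, its output satisfies $\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$. The student is deterministic and Markov, and has size $O(K_\star\log N)$.*

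A stagewise argument would ask the ensemble average to be accurate to $\varepsilon/H$. That takes on the order of $H^2/\varepsilon^2$ members, even before one accounts for the dependence of the visited states on the ensemble.

We argue differently. The greedy vote satisfies its own members on average, along its own trajectories. Moreover, a trajectory carries at most $H\log A$ nats about the ensemble, and hence at most $H\log A/K$ about any one member. So for a typical $Q\sim w$, the random student behaves almost as if $Q$ were a member. The weight updates make this conclusion hold for $Q^{\pi_E}$, on average over the rounds.

## 4 Large Students Are Necessary for $Q^{\pi_E}$-Realizable Imitation

Theorem 3.1 leaves open whether another architecture could be much smaller than an ensemble. In the worst case, none can.

**Theorem 4.1 (Lower bound for every architecture).** *There are absolute constants $c,C>0$ with the following property. Let $H\ge1$, $A\ge2$, $\varepsilon\in(0,1/256]$, $\Delta\in[0,1]$ and $N\ge CK_\star^2$. There are a class $\mathcal Q$ and a family of MDPs with $\Delta$-optimal experts, all satisfying Assumption 2.1, such that every learner that guarantees either*

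1. *$\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$ on every instance, or*
2. *$\operatorname{gap}(\pi_{\rm out})\le\varepsilon$ with probability at least $19/20$ on every instance,*

*has size at least $cK_\star\log N$. This holds even if the learner is given the initial distribution, the transitions and the expert policy. When $\Delta=0$, the experts are deterministic and statewise optimal.*

In the construction, about $K_\star$ members of $\mathcal Q$ explain the dynamics and the expert equally well. Only the reward distinguishes them, so the student has to serve nearly all of them. At each stage, one action is slightly better than the rest for these members. Recognizing that action requires knowing the identities of a constant fraction of them, at a cost of order $\log N$ bits each.

The same construction shows when value realizability permits compression.

**Corollary 4.1 (Compression threshold).** *Take $\Delta=0$ in the setting of Theorem 4.1. Suppose the learner is also given a class $\Pi_E\ni\pi_E$ with $\log|\Pi_E|\le B$, where $B$ exceeds an absolute constant. Then the worst-case student size is*
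$$
\Theta\Big(\min\Big\{B,\ \frac{H\log A}{\varepsilon}\log N\Big\}\Big).
$$

**High-probability guarantees.** When $\Delta=0$, the gap is nonnegative. Theorem 3.1 at accuracy $\varepsilon/20$ and Markov's inequality then match the lower bound under criterion 2 as well. For any $\Delta$, one can run the learner $O(\varepsilon^{-2}\log(1/\delta))$ times at accuracy $\varepsilon/2$ and follow a uniformly chosen output in each episode. By Hoeffding's inequality, this succeeds with probability $1-\delta$. The size is multiplied by the number of runs.

## 5 Query-Efficient Learning of Small Students

The probe behind Theorem 3.1 tests the members of $\mathcal Q$ one at a time. It does so because a single member can steer a greedy vote into states that other ensembles rarely visit. We now limit the influence of each member, so that one trajectory can be reweighted to test all of them.

**Algorithm design.** Fix $\lambda\le1/8$ and set $\Lambda=1/(16\lambda^2)$. For a member $Q$ and a trajectory, write $q_h=Q_h(x_h,a_h)$ and $q_0=0$. After stage $h$, the member is charged an amount $s_h\in[0,1]$. It remains active while its total charge is below $\Lambda$:
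$$
\iota_h=\mathbf 1\Big\{\sum_{t<h}s_t<\Lambda\Big\}.
$$
The *budgeted vote* is
$$
\pi_S(a\mid x_1,a_1,\dots,x_h)\propto\exp\Big(\lambda\sum_{Q\in S}m_h(Q)\,Q_h(x_h,a)\Big). \tag{2}
$$
We use three choices of the parameters.

| Case | $\lambda$ | Charge $s_h$ | Multiplier $m_h(Q)$ |
|---|---|---|---|
| (a) | $\varepsilon/33$ | $(q_h-q_{h-1})^2$ | $\iota_h(1+6\lambda q_{h-1})$ |
| (b) | $1/8$ | $\max_aQ_h(x_h,a)-q_h$ | $\iota_h$ |
| (c) | $\varepsilon/(9\sqrt H)$ | $1$ | $1$ |

In cases (a) and (b), the student tracks at most two running numbers per member during an episode. In case (c), $\Lambda>H$, so every member stays active and the student is Markov.

**Theorem 5.1 (Small students from few queries).** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1)$. Run Algorithm 1 with the budgeted vote and the probe and step size of Appendix E. After $O(H^2\log N/\varepsilon^2)$ episodes, each with one expert query, it achieves $\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$ in each of the following cases:*

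- *(a) any expert, with $K=\lceil99H\log A/\varepsilon^2\rceil$;*
- *(b) a statewise optimal expert, with $K=\lceil80H\log A/\varepsilon\rceil$;*
- *(c) any expert and a Markov student, with $K=\lceil27H^{3/2}\log A/\varepsilon^2\rceil$.*

Cases (a) and (b) match Theorem 4.1 at $\Delta=1$ and $\Delta=0$, respectively. Table 1 collects the bounds.

| Result | Expert | Student | Size $/(\log A\log N)$ | Queries, as a function of $N$ |
|---|---|---|---|---|
| `OVI` | any | Markov | $H^3/\varepsilon^2$ | $\log N$ |
| Theorem 3.1 | $\Delta$-optimal | deterministic Markov | $H(\Delta+\varepsilon)/\varepsilon^2$ | $N\log N$ |
| Theorem 5.1(a) | any | with memory | $H/\varepsilon^2$ | $\log N$ |
| Theorem 5.1(b) | statewise optimal | with memory | $H/\varepsilon$ | $\log N$ |
| Theorem 5.1(c) | any | Markov | $H^{3/2}/\varepsilon^2$ | $\log N$ |
| Theorem 4.1 (lower bound) | $\Delta$-optimal | any | $H(\Delta+\varepsilon)/\varepsilon^2$ | unlimited |

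*Table 1: Student sizes, up to constants. The guarantee for `OVI` holds with high probability, while our upper bounds hold in expectation. The entry for `OVI` becomes $H^2/\varepsilon^2$ when $\mathcal Q$ is a product across stages.*

## 6 Conclusion

Under $Q^{\pi_E}$-realizability, a good student of size $\log|\mathcal Q|$ always exists. In the worst case, the smallest student that can be learned without rewards is larger by a factor $\Theta(K_\star)$, and no amount of interaction removes this factor.

We leave three questions open. Our learners maintain weights on all of $\mathcal Q$, so, unlike `OVI`, they are not oracle-efficient. We do not know whether the optimal size can be reached with few queries by a Markov student, or for intermediate $\Delta$. Finally, for suboptimal experts, our high-probability upper bound loses a factor $\varepsilon^{-2}$ in size.

## A Additional Related Work

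**Value-based imitation.** The closest work is Viano et al. (2026), which builds on the moment-matching view of Swamy et al. (2021). Multiplicative weights over candidate rewards or values appear in Syed and Schapire (2007), in Joshi et al. (2026) and in $Q$-`OVI`. For $H=1$, Joshi et al. obtain a sample complexity with the same factor $(\Delta+\varepsilon)/\varepsilon^2$. Chakraborty and Ma (2026) and Hanneke et al. (2026) study sample complexity and learnability in related one-step problems. Li and Zhang (2022) show that proper learners can suffer linear regret in policy-based online IL. We know of no earlier lower bound on student size under value realizability.

**Sparse ensembles.** For $H=1$ and $\Delta=1$, the ensemble size $\log A/\varepsilon^2$ is the classical sampling bound for zero-sum games (Althöfer, 1994; Lipton and Young, 1994). Freund (1995) studies the necessary size of majority votes in boosting. What is new in our upper bounds is the linear dependence on $H$ when the ensemble determines its own state distribution. Our lower bound applies to students that are not ensembles at all. Measuring a learner by the log-size of its output class is also the idea behind the representation dimension of Beimel et al. (2013).

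**Borrowed techniques.** Theorem 3.1 adapts information-theoretic generalization bounds (Russo and Zou, 2016; Xu and Raginsky, 2017), in the one-sample form of Bu et al. (2020). Ensemble members play the role of data points. The budgeted vote combines the exponential mechanism (McSherry and Talwar, 2007) with individual privacy budgets (Feldman and Zrnic, 2021), in the spirit of adaptive data analysis (Dwork et al., 2015). Lemma D.1 is a data-processing inequality of the kind used in communication and memorization lower bounds (Shamir, 2014; Brown et al., 2021; Feldman et al., 2025). Lemma B.2 follows the Hellinger change-of-measure approach of Foster et al. (2024). The quadratic factor in Algorithm 1 comes from Catoni (2012).

## B Technical Tools

Let $\mathcal F_h=\sigma(x_1,a_1,\dots,x_h,a_h)$. For a trajectory $\tau$ and $Q\in\mathcal Q$, define
$$
g(Q)=\sum_{h=1}^H\big(Q_h(x_h,\pi_E)-Q_h(x_h,a_h)\big).
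$$
We write $D_{\mathsf H}^2(P,P')=\sum_\tau(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2$. We use the standard inequalities $D_{\mathsf H}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma B.1 (Performance difference; cf. Kakade and Langford, 2002).** *For any policy $\pi$, any Markov policy $\mu$ and any stage $h$, almost surely*
$$
\mathbb E^\pi\Big[\sum_{t\ge h}\big(V^\mu_t(x_t)-Q^\mu_t(x_t,a_t)\big)\,\Big|\,\mathcal F_h\Big]=V_h^\mu(x_h)-\mathbb E^\pi\Big[\sum_{t\ge h}r_t\,\Big|\,\mathcal F_h\Big]\le1 .
$$
*In particular, $\operatorname{gap}(\pi)=\mathbb E^\pi[g(Q^{\pi_E})]$.*

**Proof.** Substitute $Q^\mu_t(x_t,a_t)=r_t+\mathbb E[V^\mu_{t+1}(x_{t+1})\mid\mathcal F_t]$ and telescope. The inequality holds because rewards are nonnegative and $V_h^\mu\le1$ at reachable states. For the last claim, take $h=1$ and $\mu=\pi_E$. ∎

**Lemma B.2 (Change of measure).** *Let the expert be $\Delta$-optimal, let $P,P'$ be the trajectory laws of two policies, and let $\theta\in(0,1)$. Then*
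$$
(1-\theta)\operatorname{gap}(P)\le(1+\theta)\operatorname{gap}(P')+2\theta\Delta+\frac{D_{\mathsf H}^2(P,P')}{\theta}.
$$

**Proof.** Let $c_h=V_h^\star(x_h)-Q_h^\star(x_h,a_h)\ge0$ and $R=\sum_hc_h$. We have $R^2\le2\sum_hc_h\sum_{t\ge h}c_t$. Lemma B.1, with $\mu$ optimal, therefore gives $\mathbb E[R^2]\le2\mathbb E[R]$ under any policy.

Put $y=\mathbb E_P[R]$ and $y'=\mathbb E_{P'}[R]$. Factor $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and apply Cauchy–Schwarz:
$$
y-y'\le D_{\mathsf H}\sqrt{2\mathbb E_P[R^2]+2\mathbb E_{P'}[R^2]}\le2D_{\mathsf H}\sqrt{y+y'}\le\theta(y+y')+D_{\mathsf H}^2/\theta .
$$
By Lemma B.1, $y=(J^\star-J^{\pi_E})+\operatorname{gap}(P)$, and likewise for $y'$. Substituting gives the claim. ∎

**Lemma B.3 (Weight updates).** *Let $b_w(Q)=\mathbb E[G(Q)]$ be the mean score of the probe at $w$. Suppose that $\langle w,b_w\rangle\le\alpha$ and $\mathbb E[G(Q)^2]\le\sigma^2$ for all $w$ and $Q$. Then Algorithm 1 with $\eta=\sigma^{-1}\sqrt{\log N/T}$ satisfies*
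$$
\frac1T\sum_{t=1}^T\mathbb E\big[b_{w_t}(Q^{\pi_E})\big]\le\alpha+2\sigma\sqrt{\frac{\log N}{T}} .
$$

**Proof.** Let $f(z)=1+z+z^2/2>0$. Since $f(z)f(-z)=1+z^4/4\ge1$, we have
$$
\log f(z)\ge-\log f(-z)\ge z-z^2/2 .
$$
The logarithm of the normalizer in round $t$ is at most $\langle w_t,\eta G_t+\eta^2G_t^2/2\rangle$. Because $w_{T+1}(Q^{\pi_E})\le1$,
$$
\sum_t\Big(\eta G_t(Q^{\pi_E})-\tfrac{\eta^2}2G_t(Q^{\pi_E})^2\Big)-\log N\le\sum_t\big\langle w_t,\eta G_t+\tfrac{\eta^2}2G_t^2\big\rangle .
$$
Take expectations and divide by $\eta T$. This gives the bound $\alpha+\eta\sigma^2+\log N/(\eta T)$. ∎

## C Proofs from Section 3

### Proof of Theorem 3.1 (Upper Bound on Student Size)

Fix a distribution $w$ on $\mathcal Q$. Draw $S=(Q^1,\dots,Q^K)\sim w^{\otimes K}$ and roll out the greedy vote $\pi_S$. Let $\bar P$ be the law of the resulting trajectory $\tau$. Let $P_Q$ be its law when $Q^1$ is set to $Q$ and the other members are drawn as before. Then $\bar P=\sum_Qw(Q)P_Q$.

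**The vote satisfies its members.** By (1), $\sum_kg(Q^k)\le0$ on every trajectory of $\pi_S$. The vote is symmetric in its members, so the $K$ terms have equal expectations. Hence
$$
\sum_Qw(Q)\,\mathbb E_{P_Q}[g(Q)]\le0 . \tag{3}
$$

**One member has little influence.** Given the preceding history, each state is independent of $S$, and each action has entropy at most $\log A$. The chain rule gives $I(S;\tau)\le H\log A$. Since the members are independent, $\sum_kI(Q^k;\tau)\le I(S;\tau)$. By symmetry,
$$
\sum_Qw(Q)D_{\mathsf H}^2(P_Q,\bar P)\le\sum_Qw(Q)\,\mathrm{KL}(P_Q\|\bar P)=I(Q^1;\tau)\le\frac{H\log A}{K}. \tag{4}
$$

**The score.** Set $\theta=\varepsilon/(4(\Delta+\varepsilon))\le1/4$ and define
$$
b_w(Q)=(1+\theta)\,\mathbb E_{P_Q}[g(Q)]+D_{\mathsf H}^2(P_Q,\bar P)/\theta .
$$
By (3), (4) and $K\ge32K_\star$, we have $\langle w,b_w\rangle\le H\log A/(\theta K)\le\varepsilon/8$. Lemmas B.1 and B.2, applied with $P=\bar P$ and $P'=P_{Q^{\pi_E}}$, give
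$$
(1-\theta)\operatorname{gap}(\bar P)\le b_w(Q^{\pi_E})+2\theta\Delta\le b_w(Q^{\pi_E})+\varepsilon/2 . \tag{5}
$$

**The probe.** Draw $Q'$ uniformly from $\mathcal Q$ and sample $\tau\sim P_{Q'}$. Draw $h$ uniformly from $[H]$ and query an expert action $a^E$ at $x_h$. Set
$$
G(Q)=|\mathcal Q|\,\mathbf 1\{Q=Q'\}\Big[(1+\theta)H\big(Q_h(x_h,a^E)-Q_h(x_h,a_h)\big)+\frac2\theta\Big(1-\sqrt{\bar P(\tau)/P_{Q'}(\tau)}\Big)\Big].
$$
The learner can compute the ratio. The unknown dynamics cancel, leaving the ratio of the probabilities that the two random ensembles choose $a_1,\dots,a_H$ at $x_1,\dots,x_H$.

We have $2\,\mathbb E_{P_Q}[1-\sqrt{\bar P/P_Q}]=D_{\mathsf H}^2(P_Q,\bar P)$, so $\mathbb E[G(Q)]=b_w(Q)$. Also $\mathbb E_{P_Q}[(1-\sqrt{\bar P/P_Q})^2]\le2$, so
$$
\mathbb E[G(Q)^2]\le\sigma^2:=N(4H^2+16\theta^{-2}).
$$

**Putting the bounds together.** Take $T=\lceil256\sigma^2\log N/\varepsilon^2\rceil$ and $\eta$ as in Lemma B.3. That lemma bounds the average of $\mathbb E[b_{w_t}(Q^{\pi_E})]$ by $\varepsilon/4$. Given $w_t$, the expected gap of $\pi_S$ with $S\sim w_t^{\otimes K}$ is the gap of the corresponding $\bar P$. So (5) yields
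$$
(1-\theta)\,\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le3\varepsilon/4 .
$$
Since $1-\theta\ge3/4$, the expected gap is at most $\varepsilon$. The episode bound follows from $\theta^{-1}\le8/\varepsilon$. ∎

## D Proofs from Section 4

### D.1 The Construction

We may assume $\Delta\le1/16$, since replacing a larger $\Delta$ by $1/16$ reduces $K_\star$ by a factor of at most $16$. Set
$$
p_1=\frac\Delta H,\qquad p_0=\frac{\Delta+32\varepsilon}{H},\qquad K=\Big\lceil\frac{(\Delta+32\varepsilon)H\log A}{2\varepsilon^2}\Big\rceil,\qquad\kappa=\frac{(p_0-p_1)^2}{p_0(1-p_0)} .
$$
Here $\kappa=\chi^2(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))$. Using $p_0\le1/4$, direct substitution gives
$$
\frac{K_\star}2\le K\le17K_\star,\qquad H\kappa\le1,\qquad K\kappa\le700\log A,\qquad\sqrt{\frac{2p_0\log A}K}\le\frac{2\varepsilon}H . \tag{6}
$$
Let $c_0=1/11200$, and let $M$ be an integer with $\log M\ge2/c_0$. A *candidate* is an element of $\mathcal I=[K]\times[M]$. A vector $v\in[M]^K$ *selects* the $K$ candidates $(k,v_k)$.

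**Tables.** A *table* is an array $Z\in\{0,1\}^{\mathcal A\times\mathcal I}$. The entry $Z(a,i)=1$ means that action $a$ eliminates candidate $i$.

Under the null law $D_0$, the entries are independent $\mathrm{Ber}(p_0)$ variables. Under the planted law $D_v$, we first draw $a^\star$ uniformly from $\mathcal A$. Given $a^\star$, the entries are again independent. The $K$ entries $Z(a^\star,(k,v_k))$ are $\mathrm{Ber}(p_1)$, and all others are $\mathrm{Ber}(p_0)$.

**Dynamics.** A state is a pair $(u,Z)$, where $u\in\{0,1\}^{\mathcal I}$ marks the surviving candidates and $Z$ is a table. Initially $u\equiv1$ and $Z\sim D_v$. Action $a$ replaces each $u(i)$ by $u(i)(1-Z(a,i))$, and a fresh table is drawn from $D_v$.

**Rewards.** Instances are indexed by $(v,k)\in[M]^K\times[K]$. In instance $(v,k)$, the only reward is
$$
r_H((u,Z),a)=u(i)(1-Z(a,i)),\qquad i=(k,v_k).
$$

**Expert.** If $\Delta>0$, the expert samples from the conditional law of $a^\star$ given $Z$ under $D_v$. If $\Delta=0$, it plays the first action that eliminates no selected candidate. On tables outside the support of $D_v$, which are unreachable, it plays a fixed action.

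In both cases, on a fresh table, the expert eliminates each selected candidate with probability exactly $p_1$. So in instance $(v,k)$ we have $Q^{\pi_E}=Q^{(k,v_k)}$, where
$$
Q^i_h((u,Z),a)=u(i)\,(1-Z(a,i))\,(1-p_1)^{H-h}.
$$
The class $\mathcal Q=\{Q^i:i\in\mathcal I\}$ therefore realizes every instance, and it has $KM$ members. The expert's return is $J_E:=(1-p_1)^H\ge1-\Delta$, so the expert is $\Delta$-optimal. If $\Delta=0$, it is statewise optimal.

Neither the dynamics nor the expert depends on $k$.

### D.2 A Short Description Cannot Locate the Planted Action

**Lemma D.1.** *Let $v$ be uniform on $[M]^K$, and draw $(a^\star,Z)$ as in the definition of $D_v$. Let $Y$ be finitely valued and independent of $(a^\star,Z)$ given $v$. Then*
$$
I(a^\star;Z,Y)\le\kappa\,\frac{I(v;Y)+K\log2}{\log M}.
$$

**Proof.** Let $W=Z(a^\star,\cdot)$ be the planted row, split into blocks $W_1,\dots,W_K\in\{0,1\}^M$. Let $\mu=\mathrm{Ber}(p_0)^{\otimes M}$.

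The action $a^\star$ is independent of $(v,Y)$, and the other rows follow the null law. Therefore
$$
\begin{aligned}
I(a^\star;Z,Y)=I(a^\star;Z\mid Y)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid a^\star,Y)\,\|\,D_0\big)\\
&=\sum_k\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_k\mid Y,W_{<k})\,\|\,\mu\big)\\
&\le\sum_k\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_k\mid Y,v_{<k})\,\|\,\mu\big).
\end{aligned}
$$
The last step uses convexity of KL, together with the independence of $W_k$ and $W_{<k}$ given $(Y,v_{<k})$.

Let $\nu_k$ be the conditional law of $v_k$ given $(Y,v_{<k})$. The density of $\mathrm{Law}(W_k\mid Y,v_{<k})$ with respect to $\mu$ is $\sum_j\nu_k(j)L_j$, where $L_j$ is the likelihood ratio of $\mathrm{Ber}(p_1)$ to $\mathrm{Ber}(p_0)$ at coordinate $j$. Under $\mu$, the $L_j$ are independent with mean $1$ and variance $\kappa$. Since $\mathrm{KL}\le\chi^2$, the $k$-th divergence is at most
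$$
\kappa\sum_j\nu_k(j)^2\le\kappa\max_j\nu_k(j).
$$

The entropy of $\nu_k$ is at most $\log2+(1-\max_j\nu_k(j))\log M$. Equivalently,
$$
\max_j\nu_k(j)\le\frac{\log M-\mathrm{Ent}(\nu_k)+\log2}{\log M}.
$$
Finally, the chain rule gives $\sum_k\mathbb E[\log M-\mathrm{Ent}(\nu_k)]=I(v;Y)$. ∎

### D.3 Proof of Theorem 4.1 (Lower Bound for Every Architecture)

We show that a learner satisfying either criterion has $\log|\Pi|>c_0K\log M$. The theorem then follows by taking $M=\lfloor N/K\rfloor$. Indeed, by (6), a large enough $C$ ensures that $M\ge\sqrt N$ and $\log M\ge2/c_0$.

Suppose instead that $\log|\Pi|\le c_0K\log M$. Draw $v$ uniformly and let $\hat\pi\in\Pi$ be the learner's output. Nothing available to the learner depends on $k$, so the joint law of $(v,\hat\pi)$ is the same for every $k$. Run $\hat\pi$ for one fresh episode. Let $Z_h$, $a_h^\star$ and $a_h$ be the table, the planted action and the student's action at stage $h$.

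**Step 1: The student often misses the planted action.** Let $Y_h=(\hat\pi,Z_{<h},a_{<h})$. Given $\hat\pi$ and $Z_{<h}$, the actions $a_{<h}$ are independent of $v$. Given $v$, the tables are i.i.d. and independent of $\hat\pi$. By convexity, $\mathrm{KL}(D_v\|D_0)\le K\kappa$. Hence
$$
I(v;Y_h)\le\log|\Pi|+I(v;Z_{<h}\mid\hat\pi)\le\log|\Pi|+HK\kappa\le\log|\Pi|+K .
$$
The action $a_h$ is drawn from a distribution determined by $(Y_h,Z_h)$. Lemma D.1 and (6) give
$$
I(a_h^\star;a_h)\le\kappa\,\frac{\log|\Pi|+2K}{\log M}\le2c_0K\kappa\le\frac{\log A}8 .
$$

If $\mathbb P(a_h=a_h^\star)>3/4$, data processing gives $I(a_h^\star;a_h)\ge\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/A))$. This divergence exceeds $0.13$ when $A=2$, and is at least $\frac34\log A-0.57$ when $A\ge3$. Both values exceed $\frac18\log A$. Therefore
$$
\mathbb P(a_h\ne a_h^\star)\ge1/4\qquad\text{for every }h. \tag{7}
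$$

**Step 2: Success keeps most selected candidates alive.** Under criterion 1, let $\mathcal G=[K]$. Under criterion 2, let $\mathcal G$ be the set of $k$ for which $\hat\pi$ has gap at most $\varepsilon$ in instance $(v,k)$. In both cases $\mathcal G$ is a function of $(v,\hat\pi)$.

Let $u_h$ be the survival vector at stage $h$, with $u_{H+1}$ the vector after the last action. Define
$$
\phi_h=\frac1K\sum_{k\in\mathcal G}u_h(k,v_k).
$$
The return in instance $(v,k)$ is $u_{H+1}(k,v_k)$. Either criterion therefore implies
$$
\mathbb E[\phi_1]\ge\tfrac{19}{20},\qquad\mathbb E[\phi_{H+1}]\ge J_E\,\mathbb E[\phi_1]-\varepsilon . \tag{8}
$$
The sequence $\phi_h$ is nonincreasing, so $\mathbb E[\phi_h]\ge\frac{15}{16}\cdot\frac{19}{20}-\frac1{256}\ge\frac78$ for all $h$. Together with (7), this gives
$$
\mathbb E\big[\phi_h\mathbf 1\{a_h\ne a_h^\star\}\big]\ge\mathbb P(a_h\ne a_h^\star)-\mathbb E[1-\phi_h]\ge\tfrac18 . \tag{9}
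$$

**Step 3: Each miss eliminates too many candidates.** Condition on $(v,Y_h,a_h^\star)$. Let $X_a$ be the number of surviving candidates $(k,v_k)$, with $k\in\mathcal G$, that action $a$ would eliminate. It is binomial with $K\phi_h$ trials. Its success probability is $p_1$ if $a=a_h^\star$ and $p_0$ otherwise. Write $\bar X_a$ for its conditional mean.

For $X\sim\mathrm{Ber}(p)$ and $t\ge0$, we have $\mathbb E[e^{t(p-X)}]\le e^{pt^2/2}$. Hence $\mathbb E[e^{t(\bar X_a-X_a)}]\le e^{Kp_0t^2/2}$. Set $\xi_h=K^{-1}\max_a(\bar X_a-X_a)$. The sub-Gaussian maximal inequality and (6) give
$$
\mathbb E[\xi_h]\le\sqrt{2p_0\log A/K}\le2\varepsilon/H .
$$
Whichever action the student picks,
$$
\phi_{h+1}\le(1-p_1)\phi_h-\frac{32\varepsilon}H\,\phi_h\mathbf 1\{a_h\ne a_h^\star\}+\xi_h .
$$
By (9), $\mathbb E[\phi_{h+1}]\le(1-p_1)\mathbb E[\phi_h]-2\varepsilon/H$. Iterating over $h$,
$$
\mathbb E[\phi_{H+1}]\le J_E\,\mathbb E[\phi_1]-2\varepsilon J_E\le J_E\,\mathbb E[\phi_1]-\tfrac{15}8\varepsilon .
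$$
This contradicts (8). ∎

### D.4 Proof of Corollary 4.1 (Compression Threshold)

For the upper bound, use either Theorem 3.1 or maximum-likelihood behavior cloning over $\Pi_E$, whichever has the smaller size. The latter recovers the expert's trajectory law with probability tending to one, because $\Pi_E$ is finite.

For the lower bound, apply the construction with $\Delta=0$ and parameters $H'\le H$, $A'\le A$, $\varepsilon'\in[\varepsilon,1/256]$ and $M'\le M$. It has $K'=\lceil16H'\log A'/\varepsilon'\rceil$ and at most $(M')^{K'}$ distinct experts. By Section D.3, it forces size greater than $c_0K'\log M'$. Adding idle stages and duplicate actions restores horizon $H$ and $A$ actions without affecting the argument.

Move from $(1,2,1/256,\lceil e^{2/c_0}\rceil)$ to $(H,A,\varepsilon,M)$ in steps, each of which increments one of $H',A',M'$ or at most halves $\varepsilon'$. The quantity $K'\log M'$ starts at an absolute constant, and each step at most doubles it. Stop at the last point where $K'\log M'\le B$. There we have $K'\log M'\ge\min\{B/2,K\log M\}$, which proves the claim. ∎

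## E Proofs from Section 5

Fix an ensemble $S$ and one more member $Q\in\mathcal Q$. Let $P$ and $P^+$ be the trajectory laws of the budgeted votes $\pi_S$ and $\pi_{(S,Q)}$. The quantities $q_h,s_h,\iota_h,m_h$ below all refer to $Q$. They depend only on $Q$ and the trajectory. Both $\iota_h$ and $m_h$ are $\mathcal F_{h-1}$-measurable, and $0\le m_h\le2\iota_h$.

Define
$$
\rho=\frac{P^+(\tau)}{P(\tau)},\qquad U=\sum_h\iota_hs_h,\qquad b(S,Q)=\mathbb E_{P^+}\Big[\sum_hm_h\big(Q_h(x_h,\pi_E)-q_h\big)\Big].
$$

**Lemma E.1 (Bounded influence).** *For every $S$ and $Q$, we have $\mathbb E_P[\rho^2]\le4$ and $\mathrm{KL}(P^+\|P)\le\mathbb E_{P^+}[U]/\Lambda$.*

**Proof.** Let $z_h$ equal $q_{h-1}$ in case (a), $\max_aQ_h(x_h,a)$ in case (b), and $0$ in case (c). Then $z_h$ is determined before $a_h$ is drawn, and $(q_h-z_h)^2\le s_h$. Put $y_h=\lambda m_h(q_h-z_h)$. It satisfies $|y_h|\le1/4$ and $4y_h^2\le\iota_hs_h/\Lambda$.

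Let $\mathbb E_h$ denote the expectation over $a_h\sim\pi_S$, given the history and $x_h$. By (2), $\rho=\prod_h\rho_h$ with $\rho_h=e^{y_h}/\mathbb E_h[e^{y_h}]$. We use two elementary facts: $e^{2y-4y^2}\le1+2y$ for $|y|\le1/4$, and $(\mathbb E_h[e^{y_h}])^2\ge1+2\mathbb E_h[y_h]$. Together they give $\mathbb E_h[\rho_h^2e^{-4y_h^2}]\le1$. By the tower rule,
$$
\mathbb E_P\big[\rho^2e^{-U/\Lambda}\big]\le1 .
$$
Since $U\le\Lambda+1$ and $\Lambda\ge4$, we get $\mathbb E_P[\rho^2]\le e^{5/4}\le4$. The last display can also be written as $\mathbb E_{P^+}[\rho\,e^{-U/\Lambda}]\le1$. Jensen's inequality then gives the KL bound. ∎

**Lemma E.2 (The score controls the gap).** *Let $Q=Q^{\pi_E}$ and $b=b(S,Q)$. Then $\operatorname{gap}(\pi_S)$ is at most $b+11\lambda$ in case (a), at most $5b$ in case (b), and at most $b+\varepsilon/3$ in case (c).*

**Proof.** Write $e_h=V_h^{\pi_E}(x_h)$ and $\bar U=\mathbb E_{P^+}[U]$.

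The member $Q$ becomes inactive only if $U\ge\Lambda$, which has $P^+$-probability at most $\bar U/\Lambda$. The event that $h$ is the first inactive stage belongs to $\mathcal F_{h-1}$. On that event, Lemma B.1 shows that the remaining terms of $g(Q)$ have conditional mean at most $1$. Hence
$$
\operatorname{gap}(P^+)\le\mathbb E_{P^+}\Big[\sum_h\iota_h(e_h-q_h)\Big]+\frac{\bar U}\Lambda . \tag{10}
$$
Returns lie in $[0,1]$, so Pinsker's inequality and Lemma E.1 give
$$
\operatorname{gap}(P)\le\operatorname{gap}(P^+)+\lambda\sqrt{8\bar U}. \tag{11}
$$

*Case (a).* For $h\ge2$, the Bellman equation gives $\mathbb E[e_h\mid\mathcal F_{h-1}]=q_{h-1}-r_{h-1}$. With $q_0=r_0=0$, it follows that
$$
\mathbb E_{P^+}\Big[\sum_h2\iota_hq_{h-1}(e_h-q_h)\Big]=\mathbb E_{P^+}\Big[\sum_h\iota_h\big(q_{h-1}^2-q_h^2+s_h-2q_{h-1}r_{h-1}\big)\Big]\ge\bar U-3 .
$$
The inequality uses two facts. The active stages form an initial segment, so the squares telescope to at least $-1$. The rewards sum to at most $1$.

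By the definition of $m_h$,
$$
b\ge\mathbb E_{P^+}\Big[\sum_h\iota_h(e_h-q_h)\Big]+3\lambda(\bar U-3).
$$
Since $1/\Lambda\le2\lambda$, (10) gives $\operatorname{gap}(P^+)\le b+9\lambda-\lambda\bar U$. Now apply (11) and $\sqrt{8\bar U}\le\bar U+2$.

*Case (b).* Statewise optimality gives $e_h-q_h=s_h$, so $b=\bar U\ge0$. Here $\Lambda=4$. Thus (10) gives $\operatorname{gap}(P^+)\le5b/4$, and Lemma E.1 gives $D_{\mathsf H}^2(P,P^+)\le b/4$. Lemma B.2, with $\Delta=0$ and $\theta=1/2$, yields
$$
\operatorname{gap}(P)\le3\operatorname{gap}(P^+)+4D_{\mathsf H}^2(P,P^+)\le5b .
$$

*Case (c).* Here $\bar U=H$, and $\operatorname{gap}(P^+)=b$ by Lemma B.1. Apply (11) and $\lambda\sqrt{8H}\le\varepsilon/3$. ∎

### Proof of Theorem 5.1 (Small Students from Few Queries)

**The probe.** Draw $S\sim w^{\otimes K}$ and roll out $\pi_S$. Draw $h$ uniformly from $[H]$ and query an expert action $a^E$ at $x_h$. For every $Q\in\mathcal Q$, set
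$$
G(Q)=H\rho\,m_h(Q)\big(Q_h(x_h,a^E)-Q_h(x_h,a_h)\big),
$$
where $\rho$ is the likelihood ratio for the pair $(S,Q)$. This ratio involves only the two policies, so the learner can compute it. Then $b_w(Q)=\mathbb E_S[b(S,Q)]$. By Lemma E.1, $\mathbb E[G(Q)^2]\le16H^2$.

**The average score is small.** For any $f:\mathcal A\to\mathbb R$, the distribution proportional to $e^f$ gives $f$ a mean of at least $\max f-\log A$. Apply this at each stage to the vote of an ensemble $S^+$ with $K+1$ members:
$$
\lambda\sum_{Q\in S^+}\mathbb E^{\pi_{S^+}}\Big[\sum_hm_h(Q)\big(Q_h(x_h,\pi_E)-Q_h(x_h,a_h)\big)\Big]\le H\log A .
$$
When $S^+\sim w^{\otimes(K+1)}$, symmetry shows that each of the $K+1$ summands has expectation $\langle w,b_w\rangle$. Therefore $\langle w,b_w\rangle\le H\log A/(\lambda K)$.

**Putting the bounds together.** Take $T=\lceil6400H^2\log N/\varepsilon^2\rceil$ and apply Lemma B.3 with $\sigma=4H$. The output ensemble $S$ satisfies
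$$
\mathbb E\big[b(S,Q^{\pi_E})\big]\le\frac{H\log A}{\lambda K}+\frac\varepsilon{10}.
$$
In cases (a) and (c), the stated $K$ makes the first term at most $\varepsilon/3$, and Lemma E.2 adds another $\varepsilon/3$. In case (b), the first term is at most $\varepsilon/10$, and Lemma E.2 multiplies the total by $5$. In all three cases, $\mathbb E[\operatorname{gap}(\pi_{\rm out})]\le\varepsilon$. ∎
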